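\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pool}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}

\title{Near-Optimal Batches for Active Learning and Survey Problems\\ on Arbitrary Gaussian Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch active learning on a Gaussian random field (GRF) asks for $k$ nodes of a weighted graph whose labels leave the least predictive variance. Submodularity gives greedy selection a $(1-1/e)$ fraction of the best variance reduction, but the variance that remains can be arbitrarily far from optimal. We show that on every graph one can sample, in polynomial time, a shortlist of $O(k/\eps^3)$ nodes that contains a batch of at most $k$ nodes whose remaining variance is within $1+\eps$ of the optimum. This holds for V-optimality and for the survey criterion, with any test set and any queryable pool. A near-optimal batch can therefore be found in time $(1/\eps)^{O(k)}\poly(n)$, and the order of this exponent is optimal under standard hypotheses. A second, deterministic scheme runs in time $2^{\poly(k/\eps)}\poly(n)$. It allows nonuniform costs and worst-case criteria, and it improves the ratio for variance reduction from $1-1/e$ to $1-\eps$.
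\end{abstract}

\section{Introduction}

When labels are expensive and similarities between instances are known in advance, a learner has to spend a small batch of queries on a large graph. A standard model for this situation is the Gaussian random field (GRF), whose precision matrix is a graph Laplacian [2]. The quality of a batch is measured by a risk computed from the posterior covariance $\Sigma$. For classification the risk is $\tr\,\Sigma$, known as V-optimality [3]. For estimating a class proportion it is the survey risk $\one^T\Sigma\one$ [1, 4]. The first problem also appears as leader selection in consensus networks [6] and as current flow group closeness [8].

The usual guarantee comes from submodularity. Ma, Garnett and Schneider [1] proved that the reduction of either risk is submodular and that GRFs have no suppressor variables. For the trace, see also [5, 6, 7]. Later work made greedy selection faster [8, 9] and determined which sign patterns of the precision matrix preserve submodularity [10, 11]. However, a bound on the reduction says little about the risk. Take a star with unit weights whose three leaves are the test nodes, and let $k=3$. Greedy selection queries the center first and ends with risk $1$, while the optimum has risk $0$.

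Less is known about the risk itself. Minimizing the trace is NP-hard, and there is an approximation scheme on graphs of bounded treewidth [7].\footnote{The greedy bound in [7] is phrased as a ratio for the risk, but the submodular maximization theorem behind it concerns the reduction.} On general graphs, when all nodes are tested and queryable, column subset selection gives the ratio $(k'+1)/(k'-k+1)$ with $k'\ge k$ queries [12, 13]. This ratio is $k+1$ if the budget is respected. To our knowledge, the only method known to come within $1+\eps$ of the optimum on every graph, without exceeding the budget, is to try all $n^{O(k)}$ batches.

Since batches are small and graphs are large, it is natural to allow time $f(k,\eps)\,\poly(n)$. For submodular functions in general this does not help. Under the gap exponential time hypothesis (Gap-ETH), beating $1-1/e$ for maximum coverage takes time $n^{\Omega(k)}$, and so does beating $1+2/e$ for metric $k$-median [14]. Schemes with such a running time are known under additional structure, for example for covering edges by $k$ vertices [15, 16] and for clustering in Euclidean, doubling or planar metrics [17].

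In this paper we show that GRFs admit such a scheme with no assumption on the graph. Our main theorem reduces the pool, in polynomial time, to $O(k/\eps^3)$ nodes while losing only a factor $1+\eps$ in the risk. The size of this shortlist does not depend on $n$, the weights or the spectrum. In the proof, each node of an optimal batch performs a random walk until it meets the shortlist. In expectation these moves can only reduce the covariance between different queries. The main difficulty is that a walk may stop at a node that is much noisier than its starting point. We prevent this by sampling the shortlist from the solution of one quadratic program.

We use several known ideas. The positivity properties of GRFs are those exploited in [1]. The domination principle [21] and Foster's identity [20] are classical, and forward--backward greedy selection is studied in [19]. The closest algorithmic precedent is Manurangsi's lossy kernel [16, 18] for covering edges, which also moves an optimal solution at random into a shortlist, in that case the vertices of largest degree. The guess-and-refine loop of \S4 is in the spirit of [17].

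\section{The Model and the Selection Problems}

\subsection{The GRF model and its random walk}

Let $V$ be a set of $n$ nodes. Let $L$ be a symmetric positive definite matrix with nonpositive off-diagonal entries and nonnegative row sums, and let $y\sim\mathcal N(0,L^{-1})$. We regard linear combinations of the $y_v$ as vectors with inner product $\ip{p}{q}=\mathrm{Cov}(p,q)$. Let $\K$ be the cone of combinations with nonnegative coefficients, and let $P_S$ be the orthogonal projection onto the span of $\{y_s:s\in S\}$. The covariance after querying $S$ is
\[
\Sigma_S(u,v)=\ip{y_u}{(I-P_S)y_v}.
\]
It equals the inverse of the submatrix $L_{V\setminus S}$, padded with zeros. Thus the conditioned field is again a GRF.

Add a ground node $\bot$ with $y_\bot=0$. Put $w_{uv}=-L_{uv}$ for $u\ne v$ and $w_{u\bot}=\sum_vL_{uv}$. The random walk steps from $u$ to $v$ with probability $w_{uv}/L_{uu}$ and is absorbed at $\bot$. Let $h_S(v,s)$ be the probability that the walk from $v$ first meets $S\cup\{\bot\}$ at $s$, counting time zero. Writing $S+v$ for $S\cup\{v\}$, we have
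\begin{align}
P_Sy_v&=\sum_{s\in S}h_S(v,s)\,y_s, \label{eq:harm}\\
\Sigma_S(u,v)&=h_{S+v}(u,v)\,\Sigma_S(v,v)\qquad(v\notin S). \label{eq:green}
\end{align}
For (\ref{eq:harm}), note that $(Ly)_v$ is orthogonal to $y_s$ for $s\neq v$. So both sides, as functions of $v$, are harmonic off $S$ and agree on $S$. For (\ref{eq:green}), apply (\ref{eq:harm}) to $P_{S+v}y_u$ and take the inner product with $(I-P_S)y_v$. By (\ref{eq:green}), every entry of $\Sigma_S$ is nonnegative and nonincreasing in $S$.

\subsection{Risks for classification and survey}

A list of \emph{targets} $p_j=b_j^Ty$, with vectors $b_j\geq0$, defines the risk
\[
R(S)=\sum_j\|(I-P_S)p_j\|^2=\sum_jb_j^T\Sigma_Sb_j .
\]
V-optimality has one target $y_v$ for each test node $v$. The survey problem has a single target, the sum of $y_v$ over the test nodes. By (\ref{eq:harm}),
\[
P_Sp_j=\sum_{s\in S}\beta_j(S,s)\,y_s,\qquad \beta_j(S,s)=\sum_vb_j(v)h_S(v,s)\ge0 .
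\]
The marginal gain of a node $v\notin S$ is
\begin{equation}\label{eq:gain}
R(S)-R(S+v)=\sum_j\frac{\ip{p_j}{(I-P_S)y_v}^2}{\Sigma_S(v,v)}=\Sigma_S(v,v)\sum_j\beta_j(S+v,v)^2 .
\end{equation}
The last expression is nonincreasing in $S$. This is the submodularity theorem of [1].

\subsection{The batch selection problem}

Given a pool $\Pool\subseteq V$ and a budget $k\ge1$, the problem is to approach
\[
R^*=\min\{R(S):S\subseteq\Pool,\ |S|\le k\}.
\]
All inputs are rational, $0<\eps\le1/2$, and $\poly(n)$ denotes a fixed polynomial in the input length.

Three variants reduce to this setting. A singular Laplacian $L_0$ of a connected graph can be replaced by $L_0+\sigma I$ with $\sigma=\eps2^{-\poly(n)}$, which changes the risk of every nonempty batch by a factor of at most $1+\eps$. A noisy query is an exact query of a new pendant node. Finally, any positive definite $L$ with nonpositive off-diagonal entries acquires positive row sums when its rows and columns are scaled by the positive vector $L^{-1}\one$, and this scaling preserves $\K$.

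\section{Shortlists, Random Walk Rounding, and Bounds for the Risk}

\subsection{Major results}

\noindent$\bullet$ \emph{A shortlist of linear size (Theorem \ref{thm:main}).} Algorithm \ref{algo:short} runs in polynomial time. With probability at least $1/2$ it returns $U\subseteq\Pool$ such that
\begin{equation}\label{eq:main}
|U|=O(k/\eps^3)\qquad\text{and}\qquad\min_{S\subseteq U,\ |S|\le k}R(S)\le(1+\eps)R^*.
\end{equation}
Searching $U$ takes time $(1/\eps)^{O(k)}\poly(n)$. For fixed $\eps$ this is polynomial whenever $k=O(\log n)$.

\medskip
\noindent$\bullet$ \emph{Costs and other criteria (Theorems \ref{thm:gain} and \ref{thm:risk}).} Suppose that the batch must also meet a budget on arbitrary node costs. In deterministic time $2^{\poly(k/\eps)}\poly(n)$ one can approximate the risk reduction within $1-\eps$ and the risk within $1+\eps$. The latter also holds for the largest posterior variance, for the worst of many surveys, and for the largest eigenvalue of $\Sigma_S$.

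\medskip
\noindent$\bullet$ \emph{Optimality of the running time (Theorem \ref{thm:lower}).} Under standard hypotheses, the exponent in $(1/\eps)^{O(k)}$ cannot be replaced by $o(k)$, even for a fixed small $\eps$.

\begin{algorithm}[ht]
\caption{Shortlist selection.}\label{algo:short}
\KwIn{Precision $L$, targets, pool $\Pool$, budget $k$, accuracy $\eps$. Put $\delta=\eps/68$.}
\KwOut{A shortlist $U\subseteq\Pool$.}
Find a core $T\subseteq\Pool$ by forward--backward greedy selection (Lemma \ref{lem:core}).\\
For each node $v$, put $d(v)=\|y_v\|^2$ and $D(v)=\sum_{t\in T}h_T(v,t)\,d(t)-d(v)$.\\
Maximize $2\mu^TD-\mu^T\Sigma_T\mu$ over vectors $\mu\ge0$ supported on $\Pool\setminus T$.\\
Form $U$ from $T$ by adding each node $u$ independently with probability $\pi_u=\min\{1,\mu_u/\delta\}$.
\end{algorithm}

\subsection{Proofs}

Fix an optimal batch $O$. We assume $R^*>0$. Otherwise the union of the supports of the $b_j$ is a feasible batch of risk zero, and we return it.

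\begin{lemma}[Domination]\label{lem:dom}
Let $p=\sum_{v\in A}a_vy_v$ and $q\in\K$. If $\ip{p}{y_v}\le\ip{q}{y_v}$ for all $v\in A$, then $\ip{p}{z}\le\ip{q}{z}$ for all $z\in\K$.
\end{lemma}

\begin{proof}
By (\ref{eq:harm}), $P_Az$ is a nonnegative combination of the $y_v$ with $v\in A$. Hence $\ip{p}{z}=\ip{p}{P_Az}\le\ip{q}{P_Az}\le\ip{q}{z}$. The last step uses $\Sigma_A\ge0$.
\end{proof}

\begin{lemma}\label{lem:cross}
For any sets $S,S'\subseteq V$,
\[
\sum_j\sum_{s\in S}\beta_j(S,s)^2\,\Sigma_{S'}(s,s)\le2R(S)+2R(S').
\]
\end{lemma}

\begin{proof}
Since $\beta_j\geq0$ and $\Sigma_{S'}\geq0$, adding the off-diagonal terms bounds the left side by $\sum_j\|(I-P_{S'})P_Sp_j\|^2$. Now write $(I-P_{S'})P_Sp_j=(I-P_{S'})p_j-(I-P_{S'})(I-P_S)p_j$.
\end{proof}

\begin{lemma}\label{lem:few}
If deleting any one node of $T$ raises the risk by at least $\lambda>0$, then $|T|\le2k+4(R(T)+R^*)/\lambda$.
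\end{lemma}

\begin{proof}
Fix $t\in T$ and put $\sigma_t=\Sigma_{T-t}(t,t)$. Given $T-t$, a query at $o\notin T-t$ lowers the variance of $y_t$ by
\[
\frac{\Sigma_{T-t}(o,t)^2}{\Sigma_{T-t}(o,o)}\le h_T(o,t)\,\sigma_t .
\]
Here we used (\ref{eq:green}) twice: $\Sigma_{T-t}(o,t)$ equals $h_T(o,t)\sigma_t$ and is at most $\Sigma_{T-t}(o,o)$. Submodularity for the single target $y_t$ gives
\[
\Sigma_O(t,t)\ge\Sigma_{O\cup(T-t)}(t,t)\ge\sigma_t\Big(1-\sum_{o\in O}h_T(o,t)\Big).
\]
Since $\sum_{t}\sum_{o}h_T(o,t)\le k$, all but at most $2k$ nodes of $T$ satisfy $\sigma_t\le2\Sigma_O(t,t)$. For each of these nodes, (\ref{eq:gain}) gives $\lambda\le2\Sigma_O(t,t)\sum_j\beta_j(T,t)^2$. Sum over them and apply Lemma \ref{lem:cross}.
\end{proof}

\begin{lemma}[Core]\label{lem:core}
For $0<\delta\le1/2$ one can find in polynomial time a set $T\subseteq\Pool$ such that $|T|\le50k/\delta^2$, $R(T)\le2R^*$, and
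\[
R(T)-R(T+v)\le\delta^2R^*/k\qquad\text{for all }v\in\Pool.
\]
\end{lemma}

\begin{proof}
For a threshold $\lambda>0$, start from $T=\Pool$. As long as possible, delete a node whose deletion raises the risk by less than $\lambda$, or add a pool node that lowers it by more than $2\lambda$. Each step decreases $R(T)+\frac32\lambda|T|$ by at least $\lambda/2$. This quantity starts at $R(\Pool)+\frac32\lambda|\Pool|$ and is never below $R(\Pool)$, so there are at most $3n$ steps.

Put $\lambda_0=\delta^2R^*/(2k)$. If $\lambda\le\lambda_0$, the final set has the required marginal gains, and submodularity gives $R(T)\le R(T\cup O)+2k\lambda\le2R^*$. If also $\lambda>\lambda_0/2$, Lemma \ref{lem:few} gives $|T|\le2k+48k/\delta^2\le50k/\delta^2$.

We do not know $\lambda_0$, but it is a positive rational of polynomial bit length. So we try all powers of two in the corresponding range and keep the smallest one whose final set has size at most $50k/\delta^2$. This threshold is at most $\lambda_0$.
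\end{proof}

The core predicts the targets well, but it need not contain a good batch. For example, it may use many noisy leaves where the optimum uses one hub. The value $D(v)$ in Algorithm \ref{algo:short} measures this defect: it is the expected increase in variance when $v$ walks to $T$. The next lemma shows that few additional nodes remove the defect from the whole pool. All functions on $V$ are extended by zero at $\bot$.

\begin{lemma}[Landing]\label{lem:land}
Let $T\subseteq\Pool$, $0<\delta\le1/2$ and $g(v)=\Sigma_T(v,v)$. Sample $U$ as in Algorithm \ref{algo:short}. Then $\E|U\setminus T|\le2|T|/\delta$. Moreover, for each $o\in\Pool$, the point $X$ where the walk from $o$ first meets $U\cup\{\bot\}$ satisfies
\[
\E\,d(X)\le d(o)+2\delta\,g(o),
\]
where the expectation is over both $U$ and the walk.
\end{lemma}

\begin{proof}
\emph{The size of $U$.} Since $d(v)=\|P_Ty_v\|^2+g(v)$, the function $Q=D+g$ is
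\[
Q(v)=\sum_{t\in T}h_T(v,t)\,d(t)-\|P_Ty_v\|^2 .
\]
It vanishes on $T$. Off $T$, its first term is harmonic, and so is the vector-valued function $v\mapsto P_Ty_v$. Therefore, for $v\notin T$,
\[
(LQ)(v)=\sum_{u}w_{vu}\big(\|P_Ty_u\|^2-\|P_Ty_v\|^2\big)=\sum_{u}w_{vu}\|P_T(y_u-y_v)\|^2=:e(v),
\]
where the sums include $u=\bot$. Setting $e=0$ on $T$, we get $Q=\Sigma_Te$ with $e\ge0$.

For a unit vector $z=c^Ty$, summing over all edges, including those to $\bot$, gives
\[
\sum_{\{u,v\}}w_{uv}\ip{z}{y_u-y_v}^2=(L^{-1}c)^TL(L^{-1}c)=1 .
\]
Add this over an orthonormal basis of the range of $P_T$. Each edge contributes to at most two values of $e$, so $\one^Te\le2|T|$.

The optimality conditions of the quadratic program are
\begin{equation}\label{eq:kkt}
\Sigma_T\mu\ge D\ \text{ on }\Pool,\qquad\Sigma_T\mu=D\ \text{ on }T\cup\operatorname{supp}\mu,
\end{equation}
where both sides vanish on $T$. In particular $\Sigma_T\mu=D\le Q=\Sigma_Te$ on the support of $\mu$. Lemma \ref{lem:dom}, applied in the field conditioned on $T$, gives $\Sigma_T\mu\le\Sigma_Te$ everywhere. Taking the inner product with the nonnegative vector $L_{V\setminus T}\one$ yields $\one^T\mu\le\one^Te\le2|T|$. This proves the first claim.

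\emph{The variance at the landing point.} Fix $U\supseteq T$. By (\ref{eq:harm}), the average of the vector $y_X$ over the walk is $P_Uy_o$. Hence, for any vector $\nu$,
\begin{equation}\label{eq:stop}
(\Sigma_T\nu)(o)-\E\big[(\Sigma_T\nu)(X)\mid U\big]=\ip{(I-P_U)y_o}{(I-P_T)\nu^Ty}=(\Sigma_U\nu)(o).
\end{equation}
Put $\Lambda=\E(\Sigma_U\mu)(o)$. The point $X$ lies in $T\cup\operatorname{supp}\mu\cup\{\bot\}$. So (\ref{eq:kkt}) and (\ref{eq:stop}) with $\nu=\mu$ give
\begin{equation}\label{eq:D}
\E D(X)=(\Sigma_T\mu)(o)-\Lambda\ge D(o)-\Lambda .
\end{equation}
By the Markov property, $D+d=\sum_th_T(\cdot,t)d(t)$ has the same mean at $X$ as at $o$. By (\ref{eq:stop}) with $\nu=e$, the function $D+g=Q$ has mean at most $Q(o)$ at $X$. Subtracting (\ref{eq:D}) from these two facts gives
\begin{equation}\label{eq:two}
\E\,d(X)\le d(o)+\Lambda,\qquad\E\,g(X)\le g(o)+\Lambda .
\end{equation}

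It remains to bound $\Lambda$. For $u\notin T$, the event $u\in U$ is independent of $U-u$, and $\Sigma_U(o,u)=0$ on that event. Also $\mu_u(1-\pi_u)\le\delta\pi_u$. Thus
\[
\Lambda=\sum_{u\notin T}\mu_u(1-\pi_u)\,\E\,\Sigma_{U-u}(o,u)
\le\delta\,\E\sum_{u\in U\setminus T}\Sigma_{U-u}(o,u).
\]
By (\ref{eq:green}), each term of the last sum is $h_U(o,u)\Sigma_{U-u}(u,u)\le h_U(o,u)g(u)$. Therefore
\[
\Lambda\le\delta\,\E\,g(X)\le\delta\,(g(o)+\Lambda).
\]
So $\Lambda\le2\delta g(o)$, and (\ref{eq:two}) finishes the proof.
\end{proof}

\begin{lemma}[Random walk rounding]\label{lem:round}
With $T$ from Lemma \ref{lem:core} and $U$ from Lemma \ref{lem:land},
\[
\E\min_{S\subseteq U,\ |S|\le k}R(S)\le(1+17\delta)R^*.
\]
\end{lemma}

\begin{proof}
Given $U$, run independent walks from the nodes $o\in O$, and let $X_o$ be their landing points in $U\cup\{\bot\}$. Let $S$ be the set of landing points other than $\bot$, so that $|S|\le k$. We predict from $S$ using the coefficients $a_{jo}=\beta_j(O,o)\ge0$ of the optimal batch:
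\[
R(S)\le\sum_j\Big\|p_j-\sum_{o\in O}a_{jo}y_{X_o}\Big\|^2 .
\]
Given $U$, the vectors $y_{X_o}$ are chosen independently with averages $P_Uy_o$. Expand the squares and subtract $R^*=\sum_j\|p_j-\sum_oa_{jo}y_o\|^2$. This gives
\begin{align*}
\E[R(S)\mid U]-R^*\le{}&2\sum_{j,o}a_{jo}\ip{p_j}{(I-P_U)y_o}
+\sum_{j,o}a_{jo}^2\big(\E[d(X_o)\mid U]-d(o)\big)\\
&-\sum_j\sum_{o\ne o'}a_{jo}a_{jo'}\Sigma_U(o,o').
\end{align*}
The last sum is nonnegative, so we may drop it. Lemma \ref{lem:cross} gives
\[
\sum_{j,o}a_{jo}^2\,g(o)\le2R^*+2R(T)\le6R^*.
\]
By Lemma \ref{lem:land}, the second term therefore has expectation at most $12\delta R^*$.

The first term can only grow if we replace $U$ by $T$, and then the nodes of $O\cap T$ contribute zero. By Cauchy--Schwarz, (\ref{eq:gain}) and Lemma \ref{lem:core}, it is at most
\[
2\Big(\sum_{j,o}a_{jo}^2g(o)\Big)^{1/2}\Big(\sum_{o\in O\setminus T}\big(R(T)-R(T+o)\big)\Big)^{1/2}
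\le2\sqrt6\,\delta R^*\le5\delta R^*.\qedhere
\]
\end{proof}

\begin{theorem}[$(1+\eps)$ Bound]\label{thm:main}
For every GRF, pool and list of targets, Algorithm \ref{algo:short} runs in polynomial time and satisfies (\ref{eq:main}) with probability at least $1/2$. Consequently, a batch of at most $k$ nodes with risk at most $(1+\eps)R^*$ can be found with probability $1-2^{-n}$ in time $(1/\eps)^{O(k)}\poly(n)$.
\end{theorem}

\begin{proof}
Convex quadratic programs with rational data can be solved exactly in polynomial time [22], and the other steps are linear algebra. Lemmas \ref{lem:core} and \ref{lem:land} give $\E|U|\le125k/\delta^3$. The risk of the best batch in $U$ exceeds $R^*$ by a nonnegative amount, whose mean is at most $17\delta R^*=\eps R^*/4$. By Markov's inequality, with probability at least $1/2$ this excess is at most $\eps R^*$ and $|U|\le500k/\delta^3$.

A set of that size has $(1/\eps)^{O(k)}$ subsets with at most $k$ elements. Draw $n$ shortlists, search those that meet the size bound, and return the best batch found.
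\end{proof}

\section{Extension to Node Costs, Risk Reduction and Worst-Case Criteria}

Now each node has a cost $c_v\ge0$. A batch is feasible if it has at most $k$ nodes and total cost at most a given budget. We remove from the pool all nodes that are unaffordable by themselves. By trying all smaller sizes, we may assume that the optimal batch is $O=\{o_1,\dots,o_k\}$.

A random walk may land on an expensive node, so we need a different way to replace $O$. We keep a candidate set for each $o_i$, repeatedly take its cheapest member, and guess how that member correlates with the optimal nodes.

\subsection{The Replacement Lemma}

Put $x_v=y_v/\|y_v\|$ and $A(u,v)=\ip{x_u}{x_v}\in[0,1]$. The lemma has two further inputs. The first is a fixed list $p_j\in\K$, scaled so that the kernel
\[
B(u,v)=\sum_j\ip{x_u}{p_j}\ip{x_v}{p_j}
\]
takes values in $[0,1]$ on the pool. The second is a polynomial-time rule that assigns to each $k$-tuple of nodes a list of vectors $q_j\in\K$. Either list may be empty.

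\begin{lemma}[Replacement]\label{lem:replace}
For $0<\rho\le1/2$, one can list in time $2^{\poly(k/\rho)}\poly(n)$ a family of $k$-tuples from $\Pool$ with the following property. For every $O$, some listed tuple $(v_1,\dots,v_k)$, with its assigned vectors $q_j$, satisfies for all $i\neq l$:
\begin{enumerate}
\item[(a)] $c_{v_i}\le c_{o_i}$ and $A(v_i,v_l)\le A(o_i,o_l)+\rho$;
\item[(b)] $\sum_j\|q_j\|\max\{0,\ip{x_{o_i}-x_{v_i}}{q_j}\}\le\rho\sum_j\|q_j\|^2$;
\item[(c)] $|B(v_i,v_i)-B(o_i,o_i)|\le\rho$ and $A(v_i,v_l)\big(B(v_i,v_l)-B(o_i,o_l)\big)\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The search.} Put $\theta=\rho^2/8$, $\eta=\theta^2/8$ and $m=\lceil1/\eta\rceil$. Partition $[0,1]$ into $m$ intervals of length at most $\eta$. We maintain candidate sets $\Pool_1,\dots,\Pool_k$, all initially $\Pool$. To \emph{split} by a function $f:\Pool\to[0,1]$ means to guess, for every $i$, the interval that contains $f(o_i)$, and to keep in $\Pool_i$ only the nodes whose value lies in that interval.

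First split by $v\mapsto B(v,v)$. Then perform $k^2m^4+1$ rounds of the following two steps.
\begin{enumerate}
\item For $i=1,\dots,k$ in turn, let $v_i$ be a cheapest node of $\Pool_i$, and split by $A(\cdot,v_i)$ and by $B(\cdot,v_i)$.
\item List the tuple $(v_1,\dots,v_k)$ and compute its vectors $q_j$. Put $z=\sum_j\|q_j\|q_j/\sum_j\|q_j\|^2$, or $z=0$ if the denominator vanishes. Then $z\in\K$ and $\|z\|\le1$. Split by $v\mapsto\ip{x_v}{z}$.
\end{enumerate}
We enumerate all $2^{\poly(k/\rho)}$ sequences of guesses and abandon a branch when a candidate set becomes empty. Consider the branch in which all guesses are right. There $o_i\in\Pool_i$ at all times. So every round satisfies the cost bound in (a) and the first bound in (c).

\emph{A good round.} For $i\le l$, the $(i,l)$-type of a round is the triple of intervals that contain
\[
A(v_i,o_i),\qquad A(v_i,o_l),\qquad B(v_i,o_l).
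\]
For each pair $(i,l)$ and each of the $m^3$ types, at most $m$ rounds of that type are followed by fewer than $m$ others of that type. Hence some round is followed, for every pair $(i,l)$, by $m$ rounds of its own $(i,l)$-type. Let $(v_1,\dots,v_k)$ be the tuple of this round.

Fix $i\le l$. Let $u_1,\dots,u_m$ be the $i$th nodes of those $m$ later rounds, and put
\[
\bar x=\frac1m\sum_{r=1}^mx_{u_r},\qquad\kappa=A(v_i,o_i).
\]
Each $A(u_r,o_i)$ is within $\eta$ of $\kappa$. Each $u_r$ was chosen after the splits by all earlier nodes, so its correlation with an earlier node is within $\eta$ of that of $o_i$. It follows that $A(u_r,v_i)$, and $A(u_r,u_{r'})$ for $r\ne r'$, are within $2\eta$ of $\kappa$. Since $1/m\le\eta$, for every $r$ we have
\[
\ip{\bar x}{x_{u_r}}\le\kappa+3\eta,\qquad
\min\{\ip{x_{o_i}}{x_{u_r}},\ip{x_{v_i}}{x_{u_r}}\}\ge\kappa-2\eta .
\]
If $\kappa\ge\theta$, then $\kappa+3\eta\le(1+\theta)(\kappa-2\eta)$, and Lemma \ref{lem:dom} gives
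\begin{equation}\label{eq:mult}
\ip{\bar x}{q}\le(1+\theta)\min\{\ip{x_{o_i}}{q},\ip{x_{v_i}}{q}\}\qquad(q\in\K).
\end{equation}
If $\kappa<\theta$, then $\|\bar x\|^2\le\kappa+3\eta\le\rho^2/4$. In both cases
\begin{equation}\label{eq:add}
\ip{\bar x}{q}\le\min\{\ip{x_{o_i}}{q},\ip{x_{v_i}}{q}\}+\tfrac\rho2\|q\|\qquad(q\in\K).
\end{equation}

\emph{The three bounds.} For (a), let $i<l$. The node $v_l$ was chosen after the splits by $v_i$, and the later rounds have the same type. Hence, by (\ref{eq:add}),
\begin{equation}\label{eq:pair}
A(v_i,v_l)\le A(v_i,o_l)+\eta\le\ip{\bar x}{x_{o_l}}+2\eta\le A(o_i,o_l)+\rho .
\end{equation}

For (b), take $l=i$. By (\ref{eq:add}), the number $\ip{x_{o_i}-\bar x}{q_j}+\frac\rho2\|q_j\|$ is nonnegative and is at least $\ip{x_{o_i}-x_{v_i}}{q_j}$. So the left side of (b) is at most
\[
\big(\ip{x_{o_i}-\bar x}{z}+\tfrac\rho2\big)\sum_j\|q_j\|^2 .
\]
All $u_r$ were chosen after the split by $z$, so $\ip{x_{o_i}-\bar x}{z}\le\eta$. This proves (b).

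For (c), let $i<l$. If $\kappa<\theta$, the first two steps of (\ref{eq:pair}) give $A(v_i,v_l)\le\rho/2+2\eta\le\rho$, which suffices. If $\kappa\geq\theta$, apply (\ref{eq:mult}) to $q=\sum_j\ip{x_{o_l}}{p_j}p_j\in\K$, for which $\ip{x_u}{q}=B(u,o_l)$. As in (\ref{eq:pair}),
\[
B(v_i,v_l)\le\ip{\bar x}{q}+2\eta\le(1+\theta)B(o_i,o_l)+2\eta\le B(o_i,o_l)+\rho .\qedhere
\]
\end{proof}

\subsection{Risk Reduction}

Write $R_\Delta(S)=R(\emptyset)-R(S)$ for the quantity that greedy selection approximates within $1-1/e$.

\begin{theorem}[$(1-\eps)$ Bound]\label{thm:gain}
A feasible batch whose risk reduction is at least $1-\eps$ times the maximum can be found in deterministic time $2^{\poly(k/\eps)}\poly(n)$.
\end{theorem}

\begin{proof}
If no single pool node reduces the risk, then no batch does. Otherwise scale the risk so that the best single node has reduction $1$. Then $B\le1$ on the pool and $R_\Delta(O)\ge1$. Put $\tau=\eps/3$ and $\rho=\eps^3/(54k^2)$. Apply Lemma \ref{lem:replace} to the targets $p_j$, with no vectors $q_j$, and return the best feasible listed batch.

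Let $S$ be the batch promised by the lemma. It is feasible by (a). Let $A_S,B_S,A_O,B_O$ be the $k\times k$ kernel matrices of the two tuples, and put $C=(A_S+\tau I)^{-1}$. The matrix
\[
\tau I-\tau^2C=A_S-A_SCA_S
\]
is the covariance of the $x_{v_i}$ after observing each of them with independent noise of variance $\tau$. Such observations add a nonnegative diagonal matrix $N$ to $L$. Both $(L+N)^{-1}$ and $L^{-1}-(L+N)^{-1}=L^{-1}N(L+N)^{-1}$ are entrywise nonnegative. Hence
\[
-A(v_i,v_l)/\tau^2\le C_{il}\le0\quad(i\ne l),\qquad0\le C_{ii}\le1/\tau .
\]
Noisy observations reduce the risk by no more than exact ones. Together with (c), this gives
\[
R_\Delta(S)\ge\tr(CB_S)\ge\tr(CB_O)-2k^2\rho/\tau^2=\tr(CB_O)-\eps/3 .
\]

Write $P_Op_j=\sum_ia_{ji}x_{o_i}$ with $a_j\ge0$, and let $r_j=(\ip{x_{o_i}}{p_j})_i$. Since $A_O$ is nonnegative with unit diagonal, $\sum_j\|a_j\|^2\le\sum_ja_j^TA_Oa_j=R_\Delta(O)$. By (a),
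\[
\tr(CB_O)=\sum_jr_j^TCr_j\ge\sum_j\big(2a_j^Tr_j-a_j^T(A_S+\tau I)a_j\big)\ge(1-k\rho-\tau)R_\Delta(O).
\]
As $R_\Delta(O)\geq1$, the last two displays give $R_\Delta(S)\ge(1-\eps)R_\Delta(O)$.
\end{proof}

\subsection{Worst-Case Risks}

For a family $\mathcal F$ of target lists, define
\[
\Phi(M)=\max_{(b_j)\in\mathcal F}\sum_jb_j^TMb_j,\qquad\Phi(S)=\Phi(\Sigma_S).
\]
We allow two kinds of family. The first is any explicitly given finite family. This covers the two risks of \S2, the largest posterior variance, and the worst survey risk over given subpopulations. The second consists of all single vectors $b\ge0$ with $\|b\|\le1$. In that case $\Phi(S)$ is the largest eigenvalue of $\Sigma_S$, by the Perron--Frobenius theorem. Let $\Phi^*=\Phi(O)$ be the minimum over feasible batches.

The errors in Lemma \ref{lem:replace} are relative to the prior variance, which can be far larger than $\Phi^*$. We therefore apply the lemma to a field in which a known batch has been observed with suitably chosen noise.

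\begin{lemma}[Improvement]\label{lem:improve}
Given a feasible batch $T$ with $\Phi(T)>0$, one can find in time $2^{\poly(k/\eps)}\poly(n)$ a feasible batch $S$ with $\Phi(S)\le\Phi^*+\frac\eps4\Phi(T)$.
\end{lemma}

\begin{proof}
For $t\in T$ put $h_t=h_T(\cdot,t)$. Let $N$ be the diagonal matrix that is zero off $T$ and has
\[
N_{tt}=\frac{\Phi(h_th_t^T)}{4k\,\Phi(T)}\qquad(t\in T).
\]
Primes will refer to the GRF with precision $L'=L+N$. We use the formula
\begin{equation}\label{eq:var}
b^T\Sigma_Sb=\max\{2b^Tf-f^TLf:\ f=0\text{ on }S\}.
\end{equation}

\emph{Two properties of $N$.} Lemma \ref{lem:cross}, for a list that attains $\Phi(h_th_t^T)$, gives $N_{tt}\Sigma_O(t,t)\le1/k$. If $f=0$ on $O$, then $f(t)^2\le\Sigma_O(t,t)f^TLf$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:small}
f^TNf\le f^TLf\qquad\text{whenever }f=0\text{ on }O.
\end{equation}
Next, any $f$ can be written as $f_0+\sum_tf(t)h_t$ with $f_0=0$ on $T$, and the two parts are orthogonal with respect to $L$. So (\ref{eq:var}) gives
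\[
b^T\Sigma'_\emptyset b\le b^T\Sigma_Tb+\sum_{t\in T}(b^Th_t)^2/N_{tt}.
\]
For vectors $b$ from $\mathcal F$, a term with $N_{tt}=0$ has $b^Th_t=0$ and is omitted. Thus every list in $\mathcal F$ satisfies
\begin{equation}\label{eq:prior}
\sum_jb_j^T\Sigma'_\emptyset b_j\le5k^2\Phi(T).
\end{equation}

\emph{The vectors $q_j$.} To a tuple with node set $S$ we assign vectors as follows. Take a list $(b_j)$ that attains $\Phi(S)$, and put
\[
\phi_j=\Sigma_Sb_j\ge0,\qquad\tilde b_j=b_j+N\phi_j,\qquad q_j=\tilde b_j^Ty',\qquad Z=\sum_j\phi_j^TN\phi_j .
\]
We have $b_j^T\Sigma_Sb_j=2\tilde b_j^T\phi_j-\phi_j^TL'\phi_j-\phi_j^TN\phi_j$. Also $N\Sigma'_\emptyset N\preceq N$, because $N\preceq L'$. With (\ref{eq:var}) and (\ref{eq:prior}), these two facts give
\begin{equation}\label{eq:shift}
\Phi(S)\le\sum_j\tilde b_j^T\Sigma'_S\tilde b_j-Z,\qquad\sum_j\|q_j\|^2\le10k^2\Phi(T)+2Z .
\end{equation}
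Run Lemma \ref{lem:replace} in the primed field with this rule, with $B=0$, and with $\rho=\eps/(180k^3)$. Return the best feasible listed batch. It suffices to bound $\Phi(S)$ for the batch $S$ promised by the lemma.

\emph{Comparison with $O$.} Write $P'_Oq_j=\sum_ia_{ji}x'_{o_i}$. As before, $a_j\ge0$ and $\|a_j\|\le\|q_j\|$. Predict $q_j$ by $\sum_ia_{ji}x'_{v_i}$ and expand the squared errors. Compared with $O$, the linear terms increase by at most $2k\rho\sum_j\|q_j\|^2$, by (b). The quadratic terms increase by at most $k\rho\sum_j\|q_j\|^2$, by (a). With $\xi=6k\rho$, (\ref{eq:shift}) therefore gives
\[
\Phi(S)\le\sum_j\Big(\tilde b_j^T\Sigma'_O\tilde b_j-(1-\xi)\phi_j^TN\phi_j\Big)+30k^3\rho\,\Phi(T).
\]
If $f=0$ on $O$, completing the square in $\phi_j$ and using (\ref{eq:small}) gives
\begin{align*}
2\tilde b_j^Tf-f^TL'f-(1-\xi)\phi_j^TN\phi_j
&\le2b_j^Tf-f^TLf+\frac{\xi}{1-\xi}f^TNf\\
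&\le2b_j^Tf-\frac{1-2\xi}{1-\xi}f^TLf .
\end{align*}
Maximize over $f$. By (\ref{eq:var}) and $\xi\le1/4$, the $j$th summand above is at most $(1+2\xi)b_j^T\Sigma_Ob_j$. Hence
\[
\Phi(S)\le(1+12k\rho)\Phi^*+30k^3\rho\,\Phi(T)\le\Phi^*+42k^3\rho\,\Phi(T).
\]
For the eigenvalue criterion we use a rational vector $b\ge0$ that attains at least $(1-\rho)\Phi(S)$, which can be computed in polynomial time. This changes $42$ to at most $45$. Since $45k^3\rho=\eps/4$, the lemma follows.
\end{proof}

\begin{theorem}[Worst-Case Bound]\label{thm:risk}
A feasible batch $S$ with $\Phi(S)\le(1+\eps)\Phi^*$ can be found in deterministic time $2^{\poly(k/\eps)}\poly(n)$.
\end{theorem}

\begin{proof}
Start with $T=\emptyset$. Apply Lemma \ref{lem:improve} and replace $T$ by $S$ as long as $\Phi(S)\le\Phi(T)/2$. Stop at once if the value is zero. Positive values of $\Phi$ lie between $2^{-\poly(n)}$ and $2^{\poly(n)}$, so there are polynomially many steps. When the value is not halved, $\Phi(T)/2<\Phi^*+\Phi(T)/4$. Thus $\Phi(T)<4\Phi^*$, and the last batch satisfies $\Phi(S)\le(1+\eps)\Phi^*$.
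\end{proof}

\section{Lower Bounds}

We use two known hard problems. In the first, we are given a 3-CNF formula with $m$ clauses in which each variable occurs a bounded number of times. We must decide whether it is satisfiable or every assignment violates at least $\eta m$ clauses. For a suitable constant $\eta>0$ this is NP-hard [23], and Gap-ETH asserts that it cannot be done in time $2^{o(m)}$ [24]. The second is to find an independent set of size $k$. Under the exponential time hypothesis (ETH), this cannot be done in time $f(k)n^{o(k)}$ for any computable $f$ [25]. We take both hypotheses in their randomized forms.

\begin{theorem}[Optimality]\label{thm:lower}
The following hold for V-optimality and for the survey risk, with unit costs and with all nodes in the test set.
\begin{enumerate}
\item[(i)] For some $\eps_0>0$, approximating $R^*$ within $1+\eps_0$ is NP-hard. Under Gap-ETH it cannot be done in time $2^{o(k)}\poly(n)$.
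\item[(ii)] Under ETH, no algorithm finds a $(1+\eps)$-optimal batch in time $f(k)(n/\eps)^{o(k)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
As in [7, 8], we reduce from independent set. For a graph with adjacency matrix $W$ and maximum degree $\Delta\ge1$, take $L=MI-W$ with $M\ge2\Delta$. Let $e_S$ be the number of edges with no endpoint in $S$. The Neumann series gives
\[
\tr\,\Sigma_S=\frac{n-|S|}{M}+\frac{2e_S}{M^3}+r,\qquad
\one^T\Sigma_S\one=\frac{n-|S|}{M}+\frac{2e_S}{M^2}+r',
\]
where $0\le r\le2n\Delta^3/M^4$ and $0\le r'\le2n\Delta^2/M^3$. Both remainders vanish if $e_S=0$.

(i) Make a triangle for each clause, and join occurrences of opposite literals. The graph has $n=3m$ nodes and bounded degree. Put $M=2\Delta$, $\Pool=V$ and $k=2m$. If the formula is satisfiable, there is an independent set of size $m$, and $R^*=m/M$. In the other case, all independent sets have size at most $(1-\eta)m$. Then every batch has $e_S\ge\eta m$, so $R^*\ge(1+2\eta/M^2)\,m/M$.

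(ii) Given a graph on $n_0\ge k$ nodes, attach leaves until each original node has degree $n_0$. Let the pool be the original nodes, and put $M=2n^4$. For a batch of $k$ nodes, $e_S$ is a constant plus the number of edges inside $S$. Here $r\le1/M^3$ and $r'\le1/M^2$, so a larger value of $e_S$ raises either risk by at least $1/M^3$. Both risks are at most $2n/M$. Hence, with $\eps=1/(4nM^2)$, a $(1+\eps)$-optimal batch, padded to $k$ nodes, is independent whenever an independent $k$-set exists. Since $n/\eps$ is polynomial in $n_0$, the claim follows.
\end{proof}

\section{Conclusion}

We proved that every GRF has an efficiently computable shortlist of $O(k/\eps^3)$ nodes that contains a $(1+\eps)$-optimal batch for V-optimality or for the survey risk (Theorem \ref{thm:main}). Together with Theorem \ref{thm:lower}, this determines the order of the exponent in the time $(1/\eps)^{O(k)}\poly(n)$ needed for near-optimal batch selection. Submodularity alone cannot give such a result. The proof also uses the facts that GRF predictions are averages over a random walk and that conditional covariances are nonnegative.

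In \S4 we obtained approximation schemes for nonuniform costs, for the risk reduction, and for worst-case criteria. Their exponent is a large polynomial in $k/\eps$, and we do not know whether it can be made linear in $k$. We have not optimized the constants in Algorithm \ref{algo:short} or tested it on data.

\subsubsection*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

[1] Y. Ma, R. Garnett, J. Schneider. Submodularity in Batch Active Learning and Survey Problems on Gaussian Random Fields. arXiv:1209.3694, 2012.

[2] X. Zhu, J. Lafferty, Z. Ghahramani. Combining Active Learning and Semi-Supervised Learning Using Gaussian Fields and Harmonic Functions. ICML workshop, 2003.

[3] M. Ji, J. Han. A Variance Minimization Criterion to Active Learning on Graphs. AISTATS 2012.

[4] Y. Ma, R. Garnett, J. Schneider. $\Sigma$-Optimality for Active Learning on Gaussian Random Fields. NIPS 2013.

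[5] S. Friedland, S. Gaubert. Submodular Spectral Functions of Principal Submatrices of a Hermitian Matrix, Extensions and Applications. Linear Algebra Appl. 438, 2013.

[6] A. Clark, R. Poovendran. A Submodular Optimization Framework for Leader Selection in Linear Multi-Agent Systems. CDC 2011.

[7] S. Mahalanabis, D. \v{S}tefankovi\v{c}. Subset Selection for Gaussian Markov Random Fields. arXiv:1209.5991, 2012.

[8] H. Li, R. Peng, L. Shan, Y. Yi, Z. Zhang. Current Flow Group Closeness Centrality for Complex Networks. WWW 2019.

[9] M. Fornace, M. Lindsey. Column and Row Subset Selection Using Nuclear Scores. arXiv:2407.01698, 2024.

[10] M. J. Colbrook. Nystr\"om Error Beyond $M$-Matrices: A Minimal Diagonally Dominant Obstruction. arXiv:2607.19282, 2026.

[11] S. Jain, A. Seth, Y. Tomar. Signed Precision Graphs and Diminishing Returns of Gaussian Measurements. arXiv:2612.10331, 2026.

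[12] V. Guruswami, A. K. Sinop. Optimal Column-Based Low-Rank Matrix Reconstruction. SODA 2012.

[13] P. Yalamanchili, A. Bhaskara. Graph Augmentation for Minimizing Effective Resistances Using Column Subset Selection. arXiv:2612.12105, 2026.

[14] P. Manurangsi. Tight Running Time Lower Bounds for Strong Inapproximability of Maximum $k$-Coverage, Unique Set Cover and Related Problems. SODA 2020.

[15] D. Marx. Parameterized Complexity and Approximation Algorithms. The Computer Journal 51, 2008.

[16] P. Manurangsi. A Note on Max $k$-Vertex Cover: Faster FPT-AS, Smaller Approximate Kernel and Improved Approximation. arXiv:1810.03792, 2018.

[17] F. Abbasi et al. Parameterized Approximation Schemes for Clustering with General Norm Objectives. FOCS 2023.

[18] D. Lokshtanov, F. Panolan, M. S. Ramanujan, S. Saurabh. Lossy Kernelization. STOC 2017.

[19] T. Zhang. Adaptive Forward-Backward Greedy Algorithm for Learning Sparse Representations. IEEE Trans. Inform. Theory 57, 2011.

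[20] R. M. Foster. The Average Impedance of an Electrical Network. Reissner Anniversary Volume, 1949.

[21] C. Dellacherie, S. Mart\'inez, J. San Mart\'in. Inverse $M$-Matrices and Ultrametric Matrices. Springer, 2014.

[22] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. Polynomial Solvability of Convex Quadratic Programming. Soviet Math. Doklady 20, 1979.

[23] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof Verification and the Hardness of Approximation Problems. J. ACM 45, 1998. C. Papadimitriou, M. Yannakakis. Optimization, Approximation, and Complexity Classes. JCSS 43, 1991.

[24] I. Dinur. Mildly Exponential Reduction from Gap 3SAT to Polynomial-Gap Label-Cover. ECCC, 2016. P. Manurangsi, P. Raghavendra. A Birthday Repetition Theorem and Complexity of Approximating Dense CSPs. ICALP 2017.

[25] J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong Computational Lower Bounds via Parameterized Complexity. JCSS 72, 2006.

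}
\end{document}
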